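# ON THE HIGH-RESOLUTION COST OF NOT KNOWING THE SIGNAL SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian vector lies in a uniformly random $K$-dimensional subspace of $\mathbb R^L$ that is known to the decoder but not to the encoder. We ask whether any encoder, however nonlinear, can outperform compressed sensing. We consider fixed-rate coding of one vector, with $L>K\ge2$ fixed and the rate $R$ per subspace dimension tending to infinity. For $K\ge3$ and $L\ge K+2$, the least mean-squared error has order $R^{K/(K+1)}2^{-2RK/(K+1)}$. In the remaining cases the power of $R$ is absent. Quantizing at most $K+1$ linear measurements attains these orders, so binning gains at most a constant factor. Up to logarithmic factors, we also find the optimal code size for $p$th-power distortion ($p\ge1$, $L\ge K+\lfloor p\rfloor$), and for squared error when the subspace is one of $J$ independent candidates ($L\ge K+2$).

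***Index Terms***— compressed sensing, high-resolution quantization, integral geometry, side information

## 1. INTRODUCTION AND OVERVIEW

Fletcher, Rangan and Goyal [1] studied compressed sensing as a source code for a Gaussian vector lying in one of $J$ subspaces of dimension $K$. Their encoder does not know the subspaces and quantizes $N$ random linear measurements. Letting $K\to\infty$, they found that even for $J=1$ its high-rate distortion exceeds that of an informed encoder by a factor proportional to $R$. They called this the *rotational loss*.

Does such a loss come from the architecture, or from not knowing the subspace? There is reason to suspect the architecture. The subspace is side information at the decoder, and for long jointly Gaussian blocks, binning makes such information as useful as if the encoder had it too [2]. Binning also greatly improves scalar quantization of random measurements [3].

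We answer the question in the classical high-resolution regime [4]: one vector, a fixed-rate code, fixed dimensions $L>K\ge2$, and error $\delta\to0$. For $J=1$, an informed encoder needs on the order of $\delta^{-K}$ messages. For the best uninformed encoder we prove the following.

(a) With $J=1$ and mean-squared error $\delta^2$, it needs order $\delta^{-(K+1)}(\log\frac1\delta)^{K/2}$ messages when $K\ge3$ and $L\ge K+2$, and order $\delta^{-(K+1)}$ otherwise. Compressed sensing attains both orders.

(b) With $J=1$, $p$th-power distortion, $p\ge1$ and $L\ge K+\lfloor p\rfloor$, its exponent equals that of compressed sensing with the best *integer* $N$.

(c) With a fixed number $J\ge2$ of independent subspaces, squared error and $L\ge K+2$, the exponent rises to $K+2-2/(L-K+1)$. We also find the dependence on $J$.

The lower bounds allow arbitrary measurable cells. They give orders rather than constants, and they do not address the limit $K\to\infty$ of [1].

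The earlier lower bounds known to us either count volume, which gives $\delta^{-K}$, or restrict the encoder; see the survey [5]. Optimal quantization of random measurements in high dimension is studied in [6], and a related noise amplification for frames in [7]. One-shot coding of a scalar uniform source with side information is treated in [8]. The opposite asymmetry, in which only the encoder is informed, is treated in [9].

Our proofs combine the two-point argument of estimation theory with the Blaschke–Petkantschin formula [10] and the Loomis–Whitney inequality [11]. The logarithm comes from a labelling argument in the spirit of Hansel's lemma [12].

## 2. BASIC NOTATION AND PRELIMINARY CALCULATIONS

### 2.1. Signal Model and Codes

We use the independent subspace model of [1].

**Assumption 1.** *Let $L>K\ge2$. The subspaces $V_1,\dots,V_J\subset\mathbb R^L$ are independent, $K$-dimensional and uniformly distributed. The index $\theta$ is uniform and independent of them. Given all of these, $x$ is a standard Gaussian vector in $V_\theta$.*

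A code consists of a Borel encoder $f:\mathbb R^L\to\{1,\dots,M\}$ and a Borel decoder $\hat x=\hat x(f(x),V_1,\dots,V_J)$. Its rate is $R=\frac1K\log_2M$. For $p\ge1$, let $M_{J,p}(\delta)$ be the least $M$ for which some code has $\mathbf E\|x-\hat x\|^p\le\delta^p$. Shared randomness does not help, since one can condition on it.

The quantity $M_{1,p}$ is nondecreasing in $L$. Indeed, $V_1$ can be drawn uniformly inside a uniformly random subspace of smaller dimension than $L$, and we can condition on that subspace.

Throughout, $k=K-1$ and $\Lambda=\log(1/\delta)$, and $\delta$ is sufficiently small. Constants, including those in $\lesssim$ and $\asymp$ and the threshold on $\delta$, depend only on $K,L,p$. We write $|A|$ for volume in the relevant dimension. Projections of Borel sets are analytic, and all sets and events below are universally measurable.

### 2.2. Reduction to a Single Cell

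Call $A\subset\mathbb R^d$ *$(k,\delta)$-decodable* if some Borel map $g$ from $k$-flats to points satisfies

$$\mathbf E\|y-g(y+W)\|^p\le\delta^p\quad\text{for every }y\in A,\tag{1}$$

where $W$ is a uniform $k$-dimensional subspace. Subsets of decodable sets are decodable.

For $y\in[-1,1]^{L-1}$, identify a subspace $V\ni(y,1)$ with the $k$-flat $\{y':(y',1)\in V\}=y+W$. If $V$ is uniform among the subspaces containing $(y,1)$, then

$$W\text{ has density}\asymp1\text{ with respect to the uniform law.}\tag{2}$$

This holds because $W$ is the image of the uniform subspace $V\cap(y,1)^\perp$ of $(y,1)^\perp$ under projection along $(y,1)$, a map with bounded condition number.

**Lemma 1.** *Suppose a code with $M$ messages has distortion at most $\delta^p$. Then there are a set $A\subset[-1,1]^{L-1}$ with $|A|\gtrsim1/(M\delta)$ and a function $\hat y(V_1,\dots,V_J)$ such that*

$$\mathbf E\|y-\hat y\|^p\lesssim\delta^p\quad\text{for every }y\in A,\tag{3}$$

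*when $V_\theta$ is uniform among the subspaces containing $(y,1)$ and the others are independent and uniform. Moreover, $A$ is $(k,C\delta)$-decodable, with $g(V)=\mathbf E[\hat y\mid V_\theta=V]$.*

*Proof.* On the region $x=s(y,1)$, $1\le s\le2$, $y\in[-1,1]^{L-1}$, the pair $(s,y)$ has density $\asymp1$. By Markov's inequality and the pigeonhole principle, some message $i$ is sent on a subset $E$ of this region with $|E|\gtrsim1/M$ and $\mathbf E[\|x-\hat x\|^p\mid x]\lesssim\delta^p$ throughout $E$.

Two points of $E$ with the same $y$ produce the same conditional law of $\hat x$. By Minkowski's inequality, their values of $s$ differ by $O(\delta)$. So the projection $A$ of $E$ onto $y$ has $|A|\gtrsim1/(M\delta)$.

Write $\hat x(i,V_1,\dots,V_J)=(a,b)\in\mathbb R^{L-1}\times\mathbb R$, and let $\hat y$ be $a/\max(1,b)$ clipped to the cube. Then $\|y-\hat y\|\lesssim\|x-\hat x\|$ on $E$, which gives (3). Jensen's inequality and (2) give the last claim. ∎

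### 2.3. Geometric Tools

Let $A\subset\mathbb R^d$ be $(k,\delta)$-decodable and let $\tau\ge1$. For subspaces $U\subset H$ with $\dim U=k-1$ and $\dim H>k$, put

$$A_{U,H}=\{y\in A:\ \mathbf E[\|y-g(y+W)\|^p\mid U\subset W\subset H]\le(\tau\delta)^p\},$$

and write $A_U=A_{U,\mathbb R^d}$. These sets have three properties.

- **(F1)** For a uniformly random pair $(U,H)$, each $y\in A$ lies in $A_{U,H}$ with probability at least $1-\tau^{-p}$, by Markov's inequality.
- **(F2)** Points of $A_{U,H}$ in the same coset of $U$ are within $2\tau\delta$ of each other, by Minkowski's inequality.
- **(F3)** The intersection of $A_{U,H}$ with a translate of $H$, projected along $U$, is $(1,\tau\delta)$-decodable. A line $\ell$ is decoded by projecting $g(\ell+U)$.

We use the Loomis–Whitney inequality in this form: if every $n$-dimensional coordinate projection of $E\subset\mathbb R^j$ has volume at most $t$, then $|E|\le t^{j/n}$.

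Next, let $Y'$ have a subprobability density at most $1/t$ on a hyperplane of $\mathbb R^{n+1}$ with unit normal $u$. Let $y$ lie off the hyperplane, and let $\omega$ be the direction of $Y'-y$. The solid-angle element is $|u\cdot\omega|\,\|y'-y\|^{-n}dy'$. Hence, for every $\Psi\ge0$,

$$\mathbf E\big[|u\cdot\omega|\,\|Y'-y\|^{-n}\,\Psi(y+\mathbb R\omega)\big]\lesssim t^{-1}\,\mathbf E\,\Psi(y+W),\tag{4}$$

where $W$ is a uniform line through the origin.

**Lemma 2.** *Let $P,P'$ be subsets of two hyperplanes in $\mathbb R^{n+1}$, each of $n$-volume at least $t$. Suppose every segment from $P$ to $P'$ has length in $[r,5r]$, and its direction $\omega$ satisfies $|u\cdot\omega|\ge a$ for both unit normals $u$. For a decoder $g$ on lines, let $q_r(P)=\Pr(\|Y-g(Y+W)\|\ge r/2)$ with $Y$ uniform on $P$. Then*

$$q_r(P)+q_r(P')\gtrsim at/r^n.$$

*Proof.* Draw $Y\in P$ and $Y'\in P'$ independently and uniformly. On the line through them, $g$ misses at least one by $r/2$. By (4), the probabilities of these two events are $\lesssim r^nq_r(P)/(at)$ and $\lesssim r^nq_r(P')/(at)$. ∎

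**Lemma 3.** *Let $p=2$ and $d\ge k+1$. A $(k,\delta)$-decodable set contained in a ball of radius $\rho$ in $\mathbb R^d$ has volume $\lesssim\delta^{k+1}\rho^{d-k-1}$.*

*Proof.* First let $k=1$ and $d=2$. For a line $\ell$, put $m_\ell=|A\cap\ell|$ and $I_\ell=\int_{A\cap\ell}\|y-g(\ell)\|^2dy$. Rearrangement gives $m_\ell^3\le12I_\ell$. The triangle and Cauchy–Schwarz inequalities then give

$$\iint_{(A\cap\ell)^2}\|y-y'\|\,dy\,dy'\le2m_\ell^{3/2}I_\ell^{1/2}\le2\sqrt{12}\,I_\ell.$$

Integrate over lines, parametrized by angle in $[0,\pi)$ and offset. By the Blaschke–Petkantschin formula, the left side integrates to $|A|^2$. By (1), $\int I_\ell\,d\ell\le\pi\delta^2|A|$. Thus $|A|\lesssim\delta^2$.

In general, (F1) with $\tau=2$ gives $U\subset H$ with $\dim H=k+1$ and $|A_{U,H}|\ge|A|/2$. By (F2), (F3) and the planar case, each translate of $H$ meets $A_{U,H}$ in volume $\lesssim\delta^{k-1}\delta^2$. Integrate over the translates. ∎

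## 3. COMPRESSED SENSING WITH GAIN–SHAPE QUANTIZATION

Let $J=1$, let $\Phi$ be an $N\times L$ standard Gaussian matrix with $K\le N\le L$, and put $z=\Phi x$. Such a $\Phi$ is an invertible matrix times a uniformly orthogonal one, so quantizing $z$ fits the architecture of [1]. Fix small $\eta,\varepsilon>0$.

- *Gain.* For $G>0$, quantize $\arctan(\log G)$ with step $\eta$, and let $\hat G$ be the lower endpoint of the resulting cell in $G$. This takes $O(1/\eta)$ values, and
$$0\le1-\hat G/G\lesssim\eta(1+\log^2G).\tag{5}$$
Indeed, the cell has length $O(\eta(1+\log^2G))$ in $\log G$ when $\eta|\log G|$ is small, and otherwise (5) is trivial. We apply this to $G=\|z\|$.
- *Shape.* Quantize $z/\|z\|$ using $O(\varepsilon^{-(N-1)})$ cells of diameter at most $\varepsilon$.
- *Decoder.* Let $\kappa$ be the condition number of $\Phi$ restricted to $V_1$. If $\varepsilon\kappa>1$, output $0$. Otherwise choose $v\in V_1$ with $\Phi v$ in the closure of the shape cell, and output $\hat x=\hat Gv$.

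**Proposition 1.** *This code has $M\lesssim\eta^{-1}\varepsilon^{-(N-1)}$ and*

$$\mathbf E\|x-\hat x\|^p\lesssim\eta^p+\begin{cases}\varepsilon^p,&N-K+1>p;\\ \varepsilon^p\log(1/\varepsilon),&N-K+1=p;\\ \varepsilon^{N-K+1},&N-K+1<p.\end{cases}$$

*The constants do not depend on $L$.*

*Proof.* When $v$ is chosen, $\|Gv-x\|\le\varepsilon\kappa\|x\|$. In both cases, therefore,

$$\|x-\hat x\|\lesssim\|x\|\big(\min(1,\varepsilon\kappa)+\eta(1+\log^2G)\big).$$

The ratio $G/\|x\|$ is $\chi_N$-distributed, so $\|x\|(1+\log^2G)$ has all moments. Also $\kappa$ is independent of $\|x\|$ and is the condition number of an $N\times K$ Gaussian matrix. It satisfies $\Pr(\kappa>s)\lesssim s^{-(N-K+1)}$ [13]. Integrating this tail gives the result. ∎

## 4. ANALYSIS FOR $J=1$

### 4.1. Squared Error

**Theorem 1.** *Under Assumption 1, as $\delta\to0$,*

$$M_{1,2}(\delta)\asymp\begin{cases}\delta^{-(K+1)}\Lambda^{K/2},&K\ge3\text{ and }L\ge K+2;\\ \delta^{-(K+1)},&K=2\text{ or }L=K+1.\end{cases}$$

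*The constants depend only on $K$. Both orders are attained by quantizing at most $K+1$ linear measurements.*

The theorem has the following consequences.

- In the first case the least distortion has order $2^{-2R_{\rm eff}}$, where
$$R_{\rm eff}=\tfrac K{K+1}\big(R-\tfrac12\log_2R\big).$$
So at fixed $K$, every encoder pays for one extra dimension and also pays an additive logarithmic penalty of the form seen in [1].
- For $L=K+1$, an ordinary quantizer for $\mathbb R^L$ has the optimal order. The decoder's knowledge of the subspace is worth only a constant factor.

The main work is the logarithm in the lower bound. The idea is that a large decodable set must be stretched out, and then it causes errors at order $\Lambda$ different length scales. We take $p=2$ until Section 4.4.

### 4.2. Counting Errors Across Scales

Let $B\subset\mathbb R^3$ be $(1,\tau\delta)$-decodable and contained in a ball of radius $O(1)$. Fix $\gamma\in(0,1)$ and set

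$$w=\delta^{4/5},\qquad t=C_1\delta^2/\Lambda.$$

Partition $\mathbb R^3$ into cubes of side $w$. For a cube $Q$ and a unit vector $u$, call $(Q,u)$ *heavy* if some plane normal to $u$ meets $B\cap Q$ in area at least $t$. Call $Q$ *fat* if $(Q,u)$ is heavy with probability greater than $\gamma$ for uniform $u$.

**Lemma 4.** *Fix $\gamma$ and $\tau$. If $C_1$ is large enough and $\delta$ is small, there are at most $\delta^{-1/5}$ fat cubes.*

*Proof.* Constants here may depend on $\gamma$ and $\tau$, but not on $C_1$.

In a fat cube, choose three heavy directions, each at distance at least $\gamma/2$ from the span of the previous ones. This gives three planar pieces of $B\cap Q$, each of area at least $t$. Their normals satisfy $\max_j|u_j\cdot\omega|\ge2a$ for every unit vector $\omega$, where $a=a(\gamma)>0$.

Keep a constant fraction of the fat cubes, with centers at least $C_2w$ apart for a large constant $C_2$. Call a dyadic number $r$ *active* for a kept cube if one of its three pieces has $q_r\ge ct/r^2$, for a small constant $c$.

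Suppose two kept cubes have centers at a distance in $[2r,4r)$. For large $C_2$, all segments between the cubes have length in $[r,5r]$ and direction within $a$ of the direction between the centers. So Lemma 2 applies to one piece from each cube, and **$r$ is active for at least one of the two cubes**.

On the other hand, decodability gives $\sum_rr^2q_r(P)\lesssim\delta^2$ for each piece $P$, where the sum is over dyadic $r$. Each cube therefore has at most $j_0\lesssim\delta^2/t=\Lambda/C_1$ active scales.

Only $n_0\lesssim\Lambda$ dyadic scales occur between kept cubes. For each such $r$, color $\mathbb R^3$ by reducing the grid of side $r$ modulo $6$. This uses $216$ colors, and points at a distance in $[2r,4r)$ receive different colors.

Label each kept cube by its active scales among these $n_0$, together with the color of its center at each of them. Distinct cubes have distinct labels. Indeed, the scale of their distance is active for one of them, and if it is active for both, their colors differ. So for every $\zeta\in(0,1)$, the number of kept cubes is at most

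$$\sum_{j\le j_0}\binom{n_0}j216^j\le\zeta^{-j_0}(1+216\zeta)^{n_0}.$$

Choose $\zeta$ so that the second factor is at most $\delta^{-1/20}$, and then $C_1$ so that the first is too. There are thus $O(\delta^{-1/10})$ fat cubes. ∎

### 4.3. Proof of Theorem 1

**Proposition 2.** *Let $k\ge2$ and $d=k+2$. Every $(k,\delta)$-decodable set $A\subset[-1,1]^d$ has $|A|\lesssim(\delta^2/\Lambda)^{(k+1)/2}$.*

*Proof.* Put $\gamma=1/(3k(k+1))$ and $\tau=\gamma^{-1/2}$.

*Step 1: choice of coordinates.* Draw a uniform orthonormal basis $e_1,\dots,e_d$, and write $y_i=e_i\cdot y$. For each pair $S\subset\{1,\dots,k+1\}$, let

$$U_S=\operatorname{span}\{e_i:\ i\le k+1,\ i\notin S\},$$

and let $\pi_S$ be the projection onto the three-dimensional space $U_S^\perp$. By (F3), Lemma 4 applies to $B_S=\pi_S(A_{U_S})$. Choose its grid of cubes as a function of $U_S$ alone.

Let $A_0$ consist of the points $y\in A$ such that, for every $S$:

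1. $y\in A_{U_S}$;
2. $y\in A_{U_S,e_d^\perp}$;
3. if the cube $Q$ containing $\pi_Sy$ is not fat, then $(Q,e_d)$ is not heavy.

Each condition fails with probability at most $\gamma$. For the first two this is (F1). For the third, note that $e_d$ is uniform in $U_S^\perp$ given $U_S$. We can therefore fix a basis for which $|A_0|\ge|A|/2$.

A *slice* will mean a section at a fixed value of $y_d$. By condition 2 and (F3), every slice of $\pi_S(A_0)$ is a $(1,\tau\delta)$-decodable planar set. Lemma 3 then gives $|\pi_S(A_0)|\lesssim\delta^2$.

*Step 2: two small deletions.* First delete the points that project into a fat cube for some $S$. By (F2) and Lemma 4, their volume is

$$\lesssim\delta^{k-1}\,\delta^{-1/5}w^3=\delta^{k+6/5}.$$

Next put $b=\delta^{6/5}$. Delete $y$ if, for some $i\le k+1$, the line $y+\mathbb Re_i$ meets $A_0$ in length less than $b$. Since $k\ge2$, there is a pair $S$ not containing $i$, and then $e_i\in U_S$. By (F2), the projection of $A_0$ along $e_i$ has volume $\lesssim\delta^{k-2}|\pi_S(A_0)|\lesssim\delta^k$. So this deletion also removes volume $\lesssim\delta^{k+6/5}$.

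Call the remaining set $A_1$.

*Step 3: every slice of $\pi_S(A_1)$ has diameter $O(w)$.* Let $y,y'\in A_1$ have $y_d=y'_d$, and suppose $r=\|\pi_S(y-y')\|$ exceeds a large multiple of $\delta$. Write $S=\{i,j\}$ with $|y_j-y_j'|\ge r/\sqrt2$. Consider

$$P=\pi_S\big(A_0\cap(y+\mathbb Re_i)\big),\qquad P'=\pi_S\big(A_0\cap(y'+\mathbb Re_i)\big).$$

These sets lie on parallel lines in one slice of $\pi_S(A_0)$. Each has length at least $b$. Each has diameter $O(\delta)$, by (F2) for a pair not containing $i$. Lemma 2, with $n=1$ and scale $r/2$, and Markov's inequality give

$$b/r\lesssim q_{r/2}(P)+q_{r/2}(P')\lesssim\delta^2/r^2.$$

Hence $r\lesssim\delta^2/b=w$.

*Step 4: conclusion.* A slice of $\pi_S(A_1)$ meets $O(1)$ cubes. None is fat, so by condition 3 none is heavy in direction $e_d$. The slice therefore has area $O(t)$.

This holds for every pair $S$. By Loomis–Whitney, every slice of $A_1$ has volume $\lesssim t^{(k+1)/2}$. Integrating over $y_d$ gives

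$$|A|\lesssim t^{(k+1)/2}+\delta^{k+6/5}\lesssim(\delta^2/\Lambda)^{(k+1)/2}.\qquad∎$$

*Proof of Theorem 1.* By monotonicity in $L$, it suffices to prove the lower bounds for $L=K+2$ in the first case and $L=K+1$ in the second. In the first case, Lemma 1 and Proposition 2 give $1/(M\delta)\lesssim(\delta^2/\Lambda)^{K/2}$. In the second, Lemmas 1 and 3 give $1/(M\delta)\lesssim\delta^K$.

For the upper bounds, use Proposition 1 with $\eta=\delta$. In the first case take $N=K+1$ and $\varepsilon=\delta/\sqrt\Lambda$. If $K=2$, take $N=2$ and $\varepsilon=\delta^2$. If $L=K+1$, use the same code with $\Phi=I$, so that $\kappa=1$, and take $\varepsilon=\delta$. Each choice has distortion $O(\delta^2)$ and the stated size. Rescaling $\delta$ by a constant finishes the proof. ∎

### 4.4. Other Powers of the Error

**Theorem 2.** *Under Assumption 1, let $p\ge1$, $n=\lfloor p\rfloor$ and $L\ge K+n$. Put*

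$$K_p=1+\min\Big\{\frac pn(K+n-2),\ K+n-1\Big\}.$$

*Then $\Lambda^{-C}\delta^{-K_p}\lesssim M_{1,p}(\delta)\lesssim\Lambda^C\delta^{-K_p}$. The upper bound is attained with $K+n-1$ or $K+n$ linear measurements.*

- For integer $p$, we have $K_p=K+p-1$. Absolute error costs nothing in the exponent, and each further moment costs one dimension.
- For $K\ge3$ and noninteger $p$, we have $K_p>K+p-1$. One might hope that a nonlinear encoder could supply a fraction of a measurement and interpolate linearly between the integers. No encoder can.

*Proof.* For the upper bound, use Proposition 1 with $\eta=\delta$. Take either $N=K+n-1$ and $\varepsilon=(\delta^p/\Lambda)^{1/n}$, or $N=K+n$ and $\varepsilon=\delta$.

For the lower bound, take $L=K+n$, and put $d=k+n$ and $a=(d-1)/n$. By Lemma 1, it suffices to show that a $(k,\delta)$-decodable set $A\subset[-1,1]^d$ of volume $v$ satisfies

$$v\lesssim\Lambda^C\max\{\delta^{pa},\delta^d\}.\tag{6}$$

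We may assume $v\ge\delta^d$. Let $Y$ be uniform on $A$, and draw an independent uniform orthonormal basis. For each $n$-subset $S\subset\{1,\dots,d-1\}$, let $U_S$ be spanned by the $e_i$ with $i\le d-1$ and $i\notin S$. Let $\pi_S$ project onto $U_S^\perp$. Given the basis, let $\phi_i$ be the density of $Y_i$, and let $\psi_S$ be the conditional density of $Y_S$ given $Y_d$.

*Step 1: a level of $\phi_d$.* The points with $\phi_i(y_i)>(2/v)^{1/d}$ for all $i$ lie in a product set of volume at most $v/2$. By symmetry, $\phi_d(Y_d)\le(2/v)^{1/d}$ with probability at least $1/(2d)$.

For a small constant $c$, we have $\Pr(\phi_d(Y_d)<c)\le1/(8d)$. For a large constant $\tau$, (F1) shows that $Y\in\bigcap_SA_{U_S}$ except with probability $1/(8d)$. A dyadic decomposition now gives a number $\mu$ with

$$1\lesssim\mu\lesssim v^{-1/d}\tag{7}$$

such that the event $\mathcal E_0=\{\mu\le\phi_d(Y_d)\le2\mu,\ Y\in\bigcap_SA_{U_S}\}$ has probability $2\beta_0\gtrsim1/\Lambda$.

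*Step 2: a spread-out projection.* Put $t=(\beta_0v\mu)^{1/a}$. A slice of $A$ on which $\phi_d\ge\mu$ has volume at least $v\mu$. Its points with $\psi_S\ge1/t$ for all $S$ have volume at most $t^a=\beta_0v\mu$, by Loomis–Whitney. So for some fixed $S$, the event $\mathcal E=\mathcal E_0\cap\{\psi_S(Y_S\mid Y_d)<1/t\}$ has probability $\beta\gtrsim1/\Lambda$.

*Step 3: two points.* Let $Y'$ be an independent copy of $Y$, with the same basis. By Jensen's inequality, both satisfy $\mathcal E$ with probability at least $\beta^2$. Put $Z=\pi_SY$ and $Z'=\pi_SY'$, and let $\omega$ be the direction of $Z-Z'$.

Given $U_S,Y,Y'$, the vector $e_d$ is uniform in $U_S^\perp$. Hence $\Pr(|e_d\cdot\omega|<c\beta^2)\le\beta^2/4$ for small $c$. Also,

$$\Pr\big(\phi_d(Y'_d)\le2\mu,\ |Y_d-Y_d'|<\beta^2/(16\mu)\big)\le\beta^2/4.$$

So there is an event $\mathcal G$ of probability at least $\beta^2/2$ on which both points satisfy $\mathcal E$, $|e_d\cdot\omega|\gtrsim\beta^2$, and $\|Z-Z'\|\gtrsim\beta^2/\mu$.

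Let $\bar g$ be the decoder from (F3), and let $\ell$ be the line through $Z$ and $Z'$. Condition on the basis, $Y$ and $Y_d'$. The law of $Z'$ restricted to $\mathcal E$ has density at most $1/t$ on a hyperplane normal to $e_d$. Thus (4) gives

$$\mathbf E\big[1_{\mathcal G}\,|e_d\cdot\omega|\,\|Z-Z'\|^{-n}\|Z-\bar g(\ell)\|^p\big]\lesssim\delta^p/t.$$

Add the same inequality with the two points exchanged. The triangle inequality yields

$$\mathbf E\big[1_{\mathcal G}\,|e_d\cdot\omega|\,\|Z-Z'\|^{p-n}\big]\lesssim\delta^p/t,$$

and therefore

$$v^{1/a}\mu^{1/a-(p-n)}\lesssim\Lambda^C\delta^p.$$

If $1/a\ge p-n$, the lower bound in (7) gives $v\lesssim\Lambda^C\delta^{pa}$. Otherwise the upper bound in (7) gives $v^{p/d}\lesssim\Lambda^C\delta^p$. This proves (6). ∎

## 5. ANALYSIS FOR GENERAL $J$ WITH RANDOM SUBSPACES

The decoder may now select the wrong subspace, which is a second source of large errors. We return to $p=2$.

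**Theorem 3.** *Under Assumption 1, let $J\ge2$ and $m=L-K\ge2$, and put*

$$r=\max\big\{\delta,\ (\delta/J)^{1/(m+1)}\big\}.$$

*Then, with constants independent of $J$,*

$$\delta^{-(K+1)}r^{-(m-1)}\ \lesssim\ M_{J,2}(\delta)\ \lesssim\ \delta^{-(K+1)}r^{-(m-1)}\Lambda^{K/2}.$$

- For fixed $J$, the exponent of $1/\delta$ is $K+2-2/(m+1)$. Going from one candidate subspace to two therefore costs between one third of a dimension and a full dimension.
- For $J\le\delta^{-m}$, the adaptive encoder of [1] uses order $J\delta^{-K}$ messages. Universality multiplies this by $(\delta^{-m}/J)^{2/(m+1)}$, up to the logarithmic factor. For larger $J$, the lower bound is $\delta^{-L}$, which an ordinary quantizer attains.
- The code below uses two precisions. Its coarse coordinates make misdetection both rarer and less harmful.

### 5.1. Achievability

Put $\varepsilon=\delta/\sqrt\Lambda$. Send the index and sign of a coordinate $x_i$ of largest magnitude, and send $|x_i|$ using (5) with $\eta=\delta$. The other coordinates, divided by $x_i$, form a point $y\in[-1,1]^{L-1}$. Quantize $K$ of its entries with step $\varepsilon$ and the other $m-1$ with step $r$. Then

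$$M\lesssim\delta^{-1}\varepsilon^{-K}r^{-(m-1)},$$

which is the stated size.

The decoder picks a point $\hat y$ of the resulting closed box that lies on the flat of some $V_j$, and multiplies $(\hat y,1)$ by the signed gain. By (5), it suffices to prove $\mathbf E[\|y-\hat y\|^2\mid x]\lesssim\delta^2$. We always have $\|y-\hat y\|\lesssim r$, which settles the case $r=\delta$.

Otherwise, recall that a uniform subspace of codimension $m$ comes within angle $s$ of a given direction with probability $O(s^m)$. The box is covered by $O((r/\varepsilon)^{m-1})$ balls of radius $\varepsilon$. So some false subspace meets it with probability $O(J\varepsilon r^{m-1})$.

If none does, then $\hat y\in y+W$. An error of at least $s\ge\varepsilon$ then forces $W$ to contain a unit vector whose $K$ fine coordinates are at most $\varepsilon/s$ in magnitude. Such vectors are covered by $O((s/\varepsilon)^{m-2})$ caps of radius $\varepsilon/s$. By (2), this event has probability $O((\varepsilon/s)^2)$. Altogether,

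$$\mathbf E[\|y-\hat y\|^2\mid x]\lesssim\varepsilon^2\Lambda+J\varepsilon r^{m+1}\lesssim\delta^2.$$

Rescaling $\delta$ by a constant gives the upper bound.

### 5.2. Converse

Take $A,\hat y,g$ from Lemma 1, let $\delta_1^2=C\delta^2$ be the bound in (3), and put $v=|A|$. By Lemma 3, there is a radius $\rho$ with

$$v\asymp\delta^K\rho^{m-1}\tag{8}$$

such that every ball of radius $\rho$ contains at most a quarter of $A$. Since $M\gtrsim1/(v\delta)$, it suffices to show $\rho\lesssim r$. We may assume $\rho\ge20\delta_1$.

Let $Y$ be uniform on $A$, and let $V$ be uniform among the subspaces containing $(Y,1)$. Let $\nu$ be the law of $V$ restricted to the event $\|Y-g(V)\|\le2\delta_1$. By Jensen's and Markov's inequalities, $\nu$ has mass at least $3/4$.

Compare this with the experiment in which $V$ is uniform and $(Y,1)$ spans a uniform line in $V$. Our joint law has density $O(1/v)$ relative to that one. In that experiment, given $V$, the probability that $Y$ lies in the cube and within $2\delta_1$ of $g(V)$ is $O(\delta^k)$. Hence $\nu$ has density $\alpha(V)/\lambda$ with respect to the uniform law, where

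$$0\le\alpha\le1,\qquad\lambda\asymp v/\delta^k\asymp\delta\rho^{m-1}.$$

Averaging (3) over $A$ now gives

$$\delta_1^2\ge\frac1{J\lambda}\,\mathbf E\sum_{j=1}^J\alpha(V_j)\big(\|\hat y-g(V_j)\|-2\delta_1\big)_+^2,\tag{9}$$

where the $V_j$ are independent and uniform.

Mark each index $j$ independently with probability $\alpha(V_j)$. The number $T$ of marks is binomial, with success probability between $3\lambda/4$ and $\lambda$. Given the marked indices, the marked subspaces are independent, each with law proportional to $\nu$.

For every point $y_0$,

$$\nu\big(\|g(V)-y_0\|\le\rho/2\big)\le\Pr(\|Y-y_0\|\le\rho)\le1/4.$$

So two marked subspaces have their values of $g$ more than $\rho/2$ apart with probability at least $2/3$. In that case, wherever $\hat y$ lies, one of their two squared terms in (9) is at least $(\rho/8)^2$.

Group the marked indices into disjoint pairs. Since $J\ge2$, we have $\mathbf E\lfloor T/2\rfloor\gtrsim\min\{J\lambda,(J\lambda)^2\}$. Thus (9) yields

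$$\delta^2\gtrsim\rho^2\min\{1,J\lambda\}\asymp\min\{\rho^2,\ J\delta\rho^{m+1}\}.$$

Either $\rho\lesssim\delta$ or $\rho^{m+1}\lesssim\delta/J$. In both cases $\rho\lesssim r$, and (8) completes the proof of Theorem 3. ∎
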